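# Strategyproof Network Slicing: Meeting service guarantees at nearly the least worst-case efficiency loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network slices are sold guaranteed shares of individual base stations, which they often do not need. We ask how much efficiency such guarantees must cost when slices are selfish and both their utilities and their minimum rate requirements are private. We measure efficiency by Nash welfare and assume that the requirements fit within the guaranteed shares. We first identify the worst-case loss factor of a fully informed planner. It is an explicit index $\chi$ of the most unevenly reserved base station, exactly for homogeneous utilities and within a factor of two for concave ones. We then propose *Sequential Exchange with Expanding Depth* (SEED), a randomized mechanism without money. For arbitrary monotone concave utilities, every slice has a dominant strategy and can always keep its guaranteed shares. Suppose that $V$ equally weighted slices share $B\ge2$ base stations, a fraction $\eta>0$ of each is unreserved, and $V\ge(1+\log B)\log^2(4V/\eta)$. Then SEED's loss factor is $O(\chi\log B\log(V/\eta))$, however the guarantees are distributed. In contrast, the GREET mechanism has instances with $\chi=1$ in which every Nash equilibrium loses a factor of order $\min\{V,1/\eta\}$. We also show that mechanisms serving slices one at a time must lose a factor of order $\min\{V,\log(1/\eta)\}$.

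## I. Introduction

Network slicing lets several tenants run their services over one infrastructure. A tenant whose users have minimum rate requirements buys a guaranteed share of each base station, sized for its peak load. At any given time much of that share would be more useful to someone else. However, only the tenant knows which part it can spare, and it has no reason to give that part away.

Zheng, de Veciana and Banchs [1] asked whether a network can offer such guarantees and still be efficient. In their GREET mechanism, a slice can either claim a guaranteed share or spend the corresponding budget elsewhere. They show that the guarantees are met, but also that Best Response Dynamics can cycle. Their proof of efficiency covers elastic traffic under a prescribed bidding policy. Three other lines of work bear on the question.

*Bidding games.* Proportional sharing has good Nash Equilibria (NE) [2], within a factor of two of the optimal Nash welfare for concave utilities [3]. It provides no per-resource guarantees, and its dynamics can also cycle [4].

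*Truthful division.* The Partial Allocation mechanism [5] gives every agent a $1/e$ fraction of its proportionally fair utility. It does not protect reservations, and it needs homogeneous utilities, which rules out private minimum rates. Abebe et al. [6] handle a uniform outside option in matching markets.

*Truthful exchange.* When agents own resources, strategyproofness, individual rationality and exact efficiency are incompatible [7]. Under further axioms, only trade in fixed proportions remains possible [8]. Positive results use money [11], or concern large economies in which each trade is negligible relative to the supply [9], [10]. In a mobile network, even a small slice may need most of one base station.

*Key contributions:* We answer the question of [1] up to logarithmic factors, in dominant strategies, for networks with some unreserved capacity in which no slice has a large weight. The idea is to use the unreserved capacity as the opening stock of a market maker, whose stock grows as slices trade with it.

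- We propose SEED, which offers each slice one convex set of trades and needs no iteration (Section II).
- We determine the worst-case loss that a contract imposes even on a fully informed planner. We also show that all equilibria of GREET can be worse by a factor linear in the number of slices (Section III).
- We prove that SEED is strategyproof and always honors the guarantees. Under the condition on the weights, its loss exceeds the planner's worst case by at most two logarithmic factors, for arbitrary monotone concave utilities and private requirements within the guaranteed shares. A logarithmic dependence on the unreserved fraction is necessary for sequential mechanisms (Section IV).

To our knowledge, no comparable bound was known for strategyproof exchange with unequal endowments and large trades. Several ingredients are borrowed. Market makers that gain depth from trading appear in [12], and prices that rise steeply with congestion in [13]. We also use random arrival orders [14] and random partitions [15]. The comparison of competitive equilibria with Nash welfare follows a standard argument (see, e.g., [16]).

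## II. Resource Allocation Approach

### A. System model

A set $\mathcal V$ of $V$ slices shares a set $\mathcal B$ of $B$ base stations. Slice $v$ receives a fraction $f^v_b\ge0$ of base station $b$, and an allocation is *feasible* if $\sum_v f_b^v\le1$ for all $b$. Logarithms are natural.

**Definition 1 (Contract).** A contract consists of *guaranteed shares* $s^v_b\ge0$ and *weights* $w^v>0$ with $\sum_v w^v=1$. The unreserved fraction of base station $b$ is $\eta_b=1-\sum_v s^v_b$. We require $\eta:=\min_b\eta_b>0$.

In [1] the weights are proportional to the slices' overall shares. Here they are arbitrary, and $w_{\min}$ and $w_{\max}$ denote the smallest and the largest.

To meet its users' minimum rates, slice $v$ needs a fraction $\underline f^v_b$ of base station $b$. These requirements are private. As in [1], we assume that the contract covers them.

**Assumption 1 (Well dimensioned shares).** For all $v$ and $b$, $0\le\underline f^v_b\le s^v_b$.

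We write $C_b=1-\sum_v\underline f^v_b$ for the capacity left once all requirements are met.

### B. SEED: Slice-based Resource Allocation

The mechanism uses two constants,
$$q=1+\log B,\qquad L=\log\frac{4}{\eta\,w_{\min}}.$$

**Definition 2 (SEED).**

1. *Split.* Each slice is placed in one of two groups by an independent fair coin. Slice $v$ starts with the holding $h^v_b=s^v_b+w^v\eta_b/2$. Each group has its own *pool*, which starts at $R_b=\eta_b/4$.

2. *Calibrate.* Each slice confidentially declares requirements $\underline f^v_b\in[0,s^v_b]$. Its *margin* is $m^v_b=h^v_b-\underline f^v_b$. Each group measures base station $b$ in units of
$$g_b=\prod_{v\text{ in the other group}}(m^v_b/w^v)^{2w^v}.$$

3. *Trade.* The slices are served once each, in a uniformly random order. When slice $v$ is served, the current pool of its group determines a *depth*, prices and a trade limit:
$$\Psi=\Big(\sum_b (g_b/R_b)^{q}\Big)^{-1/q},\qquad p_b=\Big(\frac{\Psi g_b}{R_b}\Big)^{q+1},\qquad d=\frac{\Psi}{2q}.$$
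The slice sees only its own offer. It chooses sales $a\in[0,d]^B$ and purchases $y\in[0,d)^B$ such that
$$6\,p\cdot y+w^vL\Psi\log\frac{d}{d-\|y\|_\infty}\ \le\ p\cdot a \tag{1}$$
and $f^v_b:=h^v_b+g_b(y_b-a_b)\ge0$ for all $b$. It receives $f^v$, and each $R_b$ is replaced by $R_b+g_b(a_b-y_b)$.

Whatever remains in the pools at the end is left unallocated.

The depth is a smooth version of the smallest stock in the pool, and the prices favor the resources in shortest supply. The markup of 6 in (1) makes every trade increase the depth. The second term charges for purchases close to the limit, so a slice held back by a shallow pool pays to deepen it. Since the depth can grow by at most a factor $4/\eta$, few slices can be held back by much.

## III. Network Slicing Game Analysis

In this section we define efficiency, find how much of it the guarantees themselves cost, and compare this cost with the equilibria of GREET.

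### A. Slice and Network Utilities

Slice $v$ rejects any allocation that misses its requirements. It assigns to $f^v\ge\underline f^v$ the value $u^v(f^v-\underline f^v)$. The private function $u^v:\mathbb R^B_+\to\mathbb R_+$ is continuous, concave, nondecreasing and not identically zero. It follows that
$$u^v(\sigma x)\ge\sigma u^v(x)\quad\text{for }\sigma\in[0,1], \tag{2}$$
and that $u^v$ is positive on positive vectors. We call $u^v$ *homogeneous* if $u^v(\sigma x)=\sigma u^v(x)$ for all $\sigma\ge0$.

This model includes the $\alpha$-fair slices of [1]. For such a slice, $u^v$ is the priority-weighted power mean, of order $1-\alpha$, of its users' rates above their minima, under the best division among the users. This function is homogeneous. A purely inelastic slice has constant $u^v$.

The overall utility is the logarithm of the weighted Nash welfare,
$$U(f)=\sum_v w^v\log u^v(f^v-\underline f^v).$$
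For proportionally fair slices this is the overall utility of [1], up to normalization. For other values of $\alpha$ it keeps each slice's preferences but combines them on a logarithmic scale.

Let $U^{\rm so}$ be the maximum of $U$ over feasible allocations that meet all minimum requirements. This benchmark may ignore the guaranteed shares. The *loss* of $f$ is $U^{\rm so}-U(f)$. The *loss factor* is the exponential of the loss, or of the expected loss if $f$ is random.

**Definition 3.** An allocation *honors the guarantees* if it meets every slice's requirements and every slice values it at least as much as its guaranteed shares $(s^v_b)_b$.

### B. The Cost of the Guarantees

For each base station define
$$\log\chi_b=\min\Big\{\sum_v w^v\log\frac{w^vC_b}{z^v}\ :\ z^v\ge s^v_b-\underline f^v_b,\ \ \sum_v z^v\le C_b\Big\}, \tag{3}$$
and let $\chi=\max_b\chi_b\ge1$. The number $\chi_b$ is a ratio of an arithmetic to a geometric mean, as in Atkinson's inequality index [17]. It equals 1 when $s^v_b-\underline f^v_b\le w^vC_b$ for every slice, however much of the base station is reserved.

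Our first result says that losses do not accumulate across the network. The worst base station alone determines the cost of the guarantees.

**Theorem 1.** *Fix a contract and requirements satisfying Assumption 1.*

1. *There are $\alpha$-fair utilities for which every feasible allocation that honors the guarantees has loss factor at least $\chi$.*
2. *For all utilities, some feasible allocation honors the guarantees and has loss factor at most $2\chi$. If the utilities are homogeneous, the factor is at most $\chi$.*

### C. Equilibria under GREET

In GREET, slice $v$ divides a budget into bids $l^v_b$ on the base stations where it has users. The budget is $\sum_b s^v_b$ plus an excess share, and a zero bid receives nothing. Let $l_b=\sum_v l^v_b$ and $\Delta^v_b=(l^v_b-s^v_b)_+$. If $l_b\le1$, then $f^v_b=l^v_b/l_b$. Otherwise,
$$f^v_b=\min(l^v_b,s^v_b)+\frac{\Delta^v_b}{\sum_{v'}\Delta^{v'}_b}\Big(1-\sum_{v'}\min(l^{v'}_b,s^{v'}_b)\Big). \tag{4}$$

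Guarantees at idle base stations release budget, which inflates the bids at busy ones. Claiming a guarantee still costs the same, so slices end up claiming shares that they barely value.

**Theorem 2.** *For every $V\ge2$ and $\eta\in(0,1/2]$ there is an instance with $B=V+8V^4$, equal weights, $s^v_b=(1-\eta)/V$ and elastic proportionally fair users, such that $\chi=1$, GREET has an NE, and every (pure) NE has loss factor at least*
$$\frac{1}{3(\eta+1/V)}.$$

This is consistent with the optimality of the bidding policy of [1] for elastic traffic. It shows that selfish slices need not follow that policy.

## IV. SEED Slice Strategy and Efficiency

### A. Dominant strategies and guarantees

We call a slice *truthful* if it declares its true requirements and chooses a most preferred trade, breaking ties by a fixed rule. The next result needs no condition on the weights.

**Theorem 3.** *Under Assumption 1, the following hold for every outcome of SEED's random choices.*

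1. *The allocation is feasible, whatever the slices do.*
2. *Every slice can obtain at least its guaranteed share of every base station, whatever the others do.*
3. *Being truthful is a weakly dominant strategy, and truthful play honors the guarantees.*

A truthful slice solves one convex problem. The provider performs $O(B)$ operations per slice.

### B. Efficiency of SEED

Two lemmas lead to the efficiency bound. The first limits the total amount of trade relative to the depth. Let $\tau^v=p\cdot a/\Psi$, evaluated at the trade of slice $v$.

**Lemma 1.** *The prices always satisfy $1/e\le\sum_b p_b\le1$. Moreover, $\sum_v\tau^v\le6L$.*

The second says that a truthful slice obtains a fraction of its value for any target allocation. This fraction is set by its wealth and by the marginal cost of the target.

**Lemma 2.** *Suppose that a truthful slice $v$ chooses $(a,y)$. Let $S=\{b:a_b=d\}$ and $\lambda=\log\frac{d}{d-\|y\|_\infty}$. For $x_*\in\mathbb R^B_+$, put $z_b=x_{*b}/g_b$ and*
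$$W=\sum_{b\notin S}p_b\,m^v_b/g_b,\qquad \kappa=6\,p\cdot z+2qLw^ve^{\lambda}\|z\|_\infty .$$
*If $W>0$, then $u^v(f^v-\underline f^v)\ge\frac{W}{W+\kappa}\,u^v(x_*)$.*

We can now state our main result.

**Theorem 4.** *Consider any contract, any requirements satisfying Assumption 1, and any utilities as in Section III-A. Let $\varepsilon=w_{\max}\,qL^2$. If the slices are truthful, then SEED's allocation satisfies*
$$U^{\rm so}-\mathbb E[U(f)]\ \le\ \log(\chi\,qL)+15+150\,\varepsilon .$$
*In particular, if $w_{\max}\le1/(qL^2)$, the loss factor is $O(\chi\,qL)$.*

*If the calibration step is omitted and $g_b=1$ for all $b$, the same bounds hold with $\chi/\min_bC_b$ in place of $\chi$.*

By Theorem 1, the factor $\chi$ is unavoidable in the worst case over utilities, for every contract and all requirements. The condition on $w_{\max}$ does not make trades small. A slice of weight $1/V$ may receive entire base stations at the social optimum, and $B$ may be much larger than $V$.

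The variant without calibration asks the slices for nothing except their chosen trades. It loses only an extra constant factor when the minimum rates use at most, say, half of each base station.

For the instance of Theorem 2 with $\eta=1/V$, every equilibrium of GREET loses a factor of at least $V/6$. SEED loses a factor $O(\log^2V)$.

### C. Limits of sequential mechanisms

Call an allocation *sequential* if the slices can be ordered so that, for every initial segment, it is feasible to give those slices their allocations and all others their guaranteed shares. SEED's allocations have this property. The next bound holds even when all utilities are known.

**Theorem 5.** *For every $V\ge2$ and $\eta\in(0,1)$ there is an instance with $B=V$, equal weights, $\chi=1$ and concave utilities, in which every sequential allocation that honors the guarantees has loss factor at least $\frac13\min\{V,\frac12\log(1/\eta)\}$.*

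## V. Conclusions

The unavoidable cost of per-resource guarantees depends on how unevenly they are distributed at the worst base station. When some capacity is unreserved and no slice has a large weight, selfish behavior and private minimum rates add only logarithmic factors to that cost. The unreserved fraction can be as small as an inverse polynomial in the number of slices.

The result is asymptotic. The constants in Theorem 4 are large, and we do not claim an advantage over GREET in networks with a handful of slices. We do not know whether the factor $\log B$ or the condition on the weights can be removed. Theorem 5 also leaves open whether non-sequential mechanisms can do better with private requirements.

## Appendix: Proofs of the Theorems

Throughout, $x^v_*$ denotes the allocation of slice $v$ above its requirements at a fixed social optimum. Thus $\sum_vx^v_{*b}\le C_b$.

### Proof of Theorem 1

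For part 1, choose $b$ with $\chi_b=\chi$ and let $u^v(x)=x_b$ for all $v$. This is an $\alpha$-fair slice whose whole priority is on one user at $b$. The social optimum has $x^v_{*b}=w^vC_b$. An allocation that honors the guarantees has $f^v_b-\underline f^v_b\ge s^v_b-\underline f^v_b$. By (3), its loss is at least $\log\chi$.

For part 2, let $(z^v_b)_v$ attain the minimum in (3) for each $b$. Then $z^v_b>0$ and $\sum_vz^v_b=C_b$.

Suppose first that the utilities are strictly increasing. An exchange economy with positive endowments and continuous, concave, strictly increasing utilities has a competitive equilibrium with positive prices [18]. Apply this to the endowments $z^v$. Let $x^v$ be the equilibrium bundles, and normalize the prices so that $p\cdot C=1$. Slice $v$ has income $I^v=p\cdot z^v$ and can afford $z^v$. Hence the allocation $\underline f^v+x^v$ honors the guarantees.

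Put $c^v=p\cdot x^v_*$ in the homogeneous case, and $c^v=p\cdot x^v_*+I^v$ otherwise. The bundle $(I^v/c^v)x^v_*$ is affordable. By homogeneity or by (2), $u^v(x^v)\ge(I^v/c^v)u^v(x^v_*)$. The loss is therefore at most
$$\sum_vw^v\log\frac{c^v}{w^v}+\sum_vw^v\log\frac{w^v}{I^v}.$$
By Jensen's inequality, the first sum is at most $\log\sum_vc^v$. This is at most $0$ in the homogeneous case and at most $\log2$ otherwise. Since $I^v=\sum_b(p_bC_b)(z^v_b/C_b)$, Jensen's inequality bounds the second sum by $\sum_bp_bC_b\log\chi_b\le\log\chi$.

The argument used only the feasibility of $x_*$. For general utilities, apply it to $u^v(x)+\delta\sum_bx_b$ with the same $x_*$. This perturbation preserves homogeneity. Letting $\delta\to0$ along a sequence on which the allocations converge completes the proof. ∎

### Proof of Theorem 2

Let $s=(1-\eta)/V$, and let all excess shares and minimum requirements be zero. Then $\chi=1$. Base stations $1,\dots,V$ are active, and the other $8V^4$ have no users.

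Each slice has one user, with unit achievable rate, at each active base station. The user of slice $v$ at base station $v$ has priority $\phi=1-(V-1)/V^2$, and its other users have priority $V^{-2}$. Thus $\log u^v$ is the priority-weighted sum of the $\log f^v_b$. Each budget equals $Vs+T$, where $T=8V^4s\ge4V^3$.

*Every NE is inefficient.* A bid of at least $s$ yields at least $s$. So in an NE all utilities are finite, and all allocations at active base stations are positive.

Suppose that $f^v_b<s$ at an active $b$. Then $l^v_b<s$. The right derivative of $f^v_b$ in $l^v_b$ is $(1-f^v_b)/l_b\ge1/2$ if $l_b<1$, and is $1$ if $l_b\ge1$. Raising this bid therefore increases $\log u^v$ at a rate of at least $1/(2V^2)$, so the slice must have spent its whole budget.

It follows that $\Delta^v_{b'}\ge T/V\ge4V^2$ at some other base station $b'$, where (4) applies. By (4), the ratio $f^v_{b'}/\Delta^v_{b'}$ is nonincreasing in $\Delta^v_{b'}$. Lowering that bid thus decreases $\log u^v$ at a rate of at most $1/\Delta^v_{b'}\le1/(4V^2)$. Moving a small amount of budget from $b'$ to $b$ is profitable, a contradiction.

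Hence every slice gets at least $s$ at every active base station, and no slice gets more than $s+\eta$. This gives $U\le\log(\eta+1/V)$.

Now give each slice $1/2$ of its own base station and $1/(2V)$ of the other active ones. This is feasible, so
$$U^{\rm so}\ge-\log2-\frac{\log V}{V}\ge-\log3,$$
and the bound follows.

*An NE exists.* Let each slice bid $s+\theta T$ at its own base station and $s+\theta'T$ at the other active ones, where $\theta'=(1-\theta)/(V-1)$. The excess bids at each active base station add up to $T$. A slice's marginal utilities are equal across base stations when
$$\frac{\phi(1-\theta)}{s+\eta\theta}=\frac{V^{-2}(1-\theta')}{s+\eta\theta'}.$$
The left side is the larger at $\theta=1/V$ and the smaller at $\theta=1$, so there is a solution in between.

At this solution $\theta'<\theta$ and $\theta'\le1/2$, so the equation gives $1-\theta\ge1/(2V^2)$. Every slice therefore faces competing excess bids of at least $(1-\theta)T>1$ at every active base station. Rule (4) then applies whatever the slice bids. Its allocation has slope 1 up to a bid of $s$, and is concave with slope below 1 afterwards. Its utility is thus concave in its bids, and equal marginal utilities give a best response. ∎

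### Proof of Theorem 3

The definition of the depth gives $g_b\Psi\le R_b$. A purchase therefore removes less than $g_bd\le R_b/2$, and the pools stay positive. At each base station, the two pools, the allocations already made and the holdings of the unserved slices always add up to 1. This proves part 1, and also shows that the allocation is sequential.

The trade $a=y=0$ is always allowed and yields $h^v_b\ge s^v_b$. This proves part 2.

A slice's declaration affects only the units of the other group, whose trades affect only that group's pool. The offer made to a slice is thus independent of its own actions. The allowed trades that meet its requirements form a convex set containing $a=y=0$. The set is compact, because the right side of (1) is bounded while the left side diverges as $\|y\|_\infty\to d$. A most preferred trade therefore exists, choosing it is dominant, and it is at least as good as $h^v$. ∎

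### Proof of Lemma 1

Let $r_b=R_b/g_b$ and $\nu_b=(\Psi/r_b)^q$. Then $\nu$ is a probability vector and $p_b=\nu_b^{1+1/q}$. Hence $\sum_bp_b\le1$, and by convexity $\sum_bp_b\ge B^{-1/q}\ge1/e$.

Let $\Psi'$ be the depth after a trade $(a,y)$, and put $\theta_b=(a_b-y_b)/r_b$. Since $r_b\ge\Psi$, we have $|q\theta_b|\le1/2$. Bernoulli's inequality gives $(1+\theta_b)^{-q}\le1/(1+q\theta_b)$. The last expression is at most $1-\frac23q\theta_b$ if $\theta_b\ge0$, and at most $1-2q\theta_b$ if $\theta_b<0$. In both cases,
$$(1+\theta_b)^{-q}\le1-\frac{q}{r_b}\Big(\frac23a_b-2y_b\Big).$$
We have $\nu_b/r_b=p_b/\Psi$, and (1) gives $p\cdot y\le p\cdot a/6$. Therefore
$$\Big(\frac{\Psi}{\Psi'}\Big)^q=\sum_b\nu_b(1+\theta_b)^{-q}\le1-\frac q\Psi\Big(\frac23\,p\cdot a-2\,p\cdot y\Big)\le1-\frac{q\tau^v}{3}.$$
Taking logarithms yields $\log(\Psi'/\Psi)\ge\tau^v/3$.

The depth is increasing and homogeneous of degree one in $R$. Each $R_b$ starts at no less than $\eta/4$ and never exceeds 1. So the depth of a group grows by a total factor of at most $4/\eta\le e^L$. Each of the two groups thus contributes at most $3L$ to $\sum_v\tau^v$. ∎

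### Proof of Lemma 2

Let $\sigma=W/(W+\kappa)$, so that $\sigma\le1$ and $\sigma\kappa<W$. For small $\delta>0$, consider the trade
$$a'_b=(1-\delta)a_b+\delta\,\mathbf 1\{b\notin S\}\,m^v_b/g_b,\qquad y'=(1-\delta)y+\delta\sigma z .$$
It respects the trade limit, since $a_b<d$ outside $S$ and $\|y\|_\infty<d$. Its revenue is $p\cdot a'=(1-\delta)\,p\cdot a+\delta W$.

To bound its cost, let $\varphi(\rho)=-\log(1-\rho)$ and $\rho=\|y\|_\infty/d$. Then $\varphi(\rho)=\lambda$ and $\varphi'(\rho)=e^\lambda$, and convexity gives $\rho\varphi'(\rho)\ge\lambda$. Since $\|y'\|_\infty/d\le\rho+\delta(\sigma\|z\|_\infty/d-\rho)$, we obtain
$$\varphi(\|y'\|_\infty/d)\le(1-\delta)\lambda+\delta\sigma e^\lambda\|z\|_\infty/d+o(\delta).$$
Recall that $\Psi/d=2q$. The left side of (1) at $y'$ is thus at most $(1-\delta)$ times its value at $y$, plus $\delta\sigma\kappa+o(\delta)$. As $\sigma\kappa<W$, the new trade satisfies (1) for small $\delta$.

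Let $x=f^v-\underline f^v$. After the new trade, the allocation above the requirements is
$$m^v_b+g_b(y'_b-a'_b)=(1-\delta)x_b+\delta\big(\mathbf 1\{b\in S\}\,m^v_b+\sigma x_{*b}\big).$$
This is nonnegative, so the trade is allowed and meets the requirements. Optimality of $(a,y)$, monotonicity and concavity give
$$u^v(x)\ge(1-\delta)u^v(x)+\delta u^v(\sigma x_*).$$
Hence $u^v(x)\ge u^v(\sigma x_*)\ge\sigma u^v(x_*)$, by (2). ∎

### Proof of Theorem 4

We use the following maximal inequality [19, Section 2.5]. If $\zeta$ is a vector of independent uniform signs and $c_1,\dots,c_N$ are vectors of Euclidean norm at most $K$, then
$$\mathbb E\max_j\ \zeta\cdot c_j\le K\sqrt{2\log N}. \tag{5}$$

*Step 1: Geometric means.* Define
$$G_b=\prod_v(m^v_b/w^v)^{w^v},\qquad \xi^v_b=\log\frac{w^vG_b}{m^v_b}.$$
Since $\eta/2\le m^v_b/w^v\le1/w_{\min}$, we have
$$|\log(m^v_b/w^v)|\le L,\qquad|\xi^v_b|\le L,\qquad\sum_vw^v\xi^v_b=0 .$$

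The arithmetic–geometric mean inequality gives $G_b\le\sum_vm^v_b\le C_b$. For a bound in the other direction, write the minimizer of (3) as $z^v=s^v_b-\underline f^v_b+\delta^v$, where $\delta^v\ge0$ and $\sum_v\delta^v\le\eta_b$. Then $z^v/m^v_b\le1+2\delta^v/(w^v\eta_b)$. By Jensen's inequality, $\sum_vw^v\log(z^v/m^v_b)\le\log3$. Therefore
$$1\le C_b/G_b\le3\chi . \tag{6}$$

*Step 2: Calibration.* For each group let
$$\Gamma=\max_bC_b/g_b,\qquad\Gamma'=\max_bg_b/G_b,$$
and let $X$ be the larger of the two groups' products $\Gamma\Gamma'$. By (6), $X\ge1$.

With calibration,
$$\log(g_b/G_b)=\pm\sum_v\zeta_vw^v\log(m^v_b/w^v),$$
where $\zeta$ records the coins and the sign depends on the group. Let $D=\max_b|\log(g_b/G_b)|$, which is the same for both groups. Apply (5) with $N=2B$, using $\sum_v(w^v)^2\le w_{\max}$ and $\log(2B)\le q$. This gives $\mathbb ED\le\sqrt{2\varepsilon}$. By (6), $X\le3\chi e^{2D}$, and so
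$$\mathbb E\log X\le\log(3\chi)+2\sqrt{2\varepsilon}. \tag{7}$$

Without calibration, (6) gives $X\le\max_b1/G_b\le3\chi/\min_bC_b$. The remaining steps apply to both variants.

*Step 3: The loss of one slice.* Let $\ell^v=\log u^v(x^v_*)-\log u^v(f^v-\underline f^v)$, so that the total loss is $\sum_vw^v\ell^v$. For prices $p$, and with the units of $v$'s group, define $\mu_b=p_b/\sum_{b'}p_{b'}$ and
$$\bar\xi^v(p)=\sum_b\mu_b\xi^v_b,\qquad\beta^v(p)=\frac1{7\Gamma}\sum_bp_b\,\frac{m^v_b+6x^v_{*b}}{g_b}.$$

Apply Lemma 2 with target $x^v_*$ and the prices $p$ offered to $v$. Write $\lambda^v$ for its $\lambda$, and let $\pi^v=\sum_{b\in S}\mu_b$. We claim that
$$\ell^v\le\log(14e\,qLX)+\lambda^v+4L\pi^v+\bar\xi^v(p)+\sqrt{\beta^v(p)/w^v}. \tag{8}$$

Suppose first that $\pi^v>1/2$. The slice can keep its margin, and $m^v\ge e^{-L}x^v_*$. So $\ell^v\le L$, by (2). The right side of (8) is at least $4L\pi^v-L>L$, and the claim holds.

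Now suppose that $\pi^v\le1/2$. Since $|\xi^v_b|\le L$, the $\mu$-average of $\xi^v_b$ conditional on $b\notin S$ is at most $\bar\xi^v(p)+2L\pi^v$. We also have $m^v_b/g_b\ge w^ve^{-\xi^v_b}/\Gamma'$ and $\sum_bp_b\ge1/e$. Jensen's inequality then gives
$$W\ge\frac{w^v}{2e\,\Gamma'}\exp\big(-\bar\xi^v(p)-2L\pi^v\big).$$
On the other hand, $\|z\|_\infty\le\Gamma$ and $qL\ge1$, so
$$W+\kappa\le\Gamma\big(7\beta^v(p)+2qLw^ve^{\lambda^v}\big)\le7qL\,\Gamma w^ve^{\lambda^v}\Big(1+\frac{\beta^v(p)}{w^v}\Big).$$
Lemma 2 gives $\ell^v\le\log\frac{W+\kappa}{W}$. Since $\log(1+x)\le\sqrt x$ for $x\ge0$, this proves (8).

*Step 4: The terms due to limited depth.* By (1), $w^vL\lambda^v\le\tau^v$. By the definition of $S$,
$$\pi^v\le e\sum_{b\in S}p_b\le e\,\frac{p\cdot a}{d}=2eq\tau^v.$$
Lemma 1 now gives, for every outcome of the random choices,
$$\sum_vw^v\lambda^v\le6,\qquad\sum_vw^v\,4L\pi^v\le48e\,\varepsilon . \tag{9}$$

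*Step 5: The terms due to prices.* Let $H^v(p)=w^v\bar\xi^v(p)+\sqrt{w^v\beta^v(p)}$, and let $p^v$ be the prices offered to $v$. Generate the order from independent uniform times $t^v\in[0,1]$. For group $i$, let $A^i_t$ be the set of its slices with $t^v\ge t$. Let $p^i_t$ be its prices once all its other slices have been served.

Fix the coins and the times of all slices except $v$, and let $i$ be the group of $v$. On the event $t^v\ge t$, which has probability $1-t$, the vector $p^i_t$ equals the prices that $v$ would be offered if $t^v=t$. Therefore
$$\mathbb E\sum_vH^v(p^v)=\sum_{i=1}^2\int_0^1\frac1{1-t}\,\mathbb E\sum_{v\in A^i_t}H^v(p^i_t)\,dt . \tag{10}$$

All slices in the inner sum share the same prices and units. Since $\sum_v(m^v_b+6x^v_{*b})\le7C_b$, their $\beta^v$ add up to at most 1. By the Cauchy–Schwarz inequality, the inner sum is at most
$$\max_b\sum_{v\in A^i_t}w^v\xi^v_b+\Big(\sum_{v\in A^i_t}w^v\Big)^{1/2}. \tag{11}$$

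The indicators $I_v$ of the events $v\in A^i_t$ are independent, with mean $\theta=(1-t)/2$. The second term of (11) thus has expectation at most $\sqrt\theta$.

For the first term, let $I'$ be an independent copy of $I$. Since $\sum_vw^v\xi^v_b=0$, Jensen's inequality gives
$$\mathbb E\max_b\sum_vI_vw^v\xi^v_b\le\mathbb E\max_b\sum_v(I_v-I'_v)w^v\xi^v_b .$$
Given their absolute values, the nonzero differences $I_v-I'_v$ are independent uniform signs. By (5), the right side is at most
$$L\sqrt{2\log B}\ \mathbb E\Big(\sum_v|I_v-I'_v|(w^v)^2\Big)^{1/2}\le L\sqrt{2q}\sqrt{2\theta w_{\max}}=2\sqrt{\theta\varepsilon}.$$
Substituting into (10),
$$\mathbb E\sum_vH^v(p^v)\le2(1+2\sqrt\varepsilon)\int_0^1\frac{dt}{\sqrt{2(1-t)}}=2\sqrt2\,(1+2\sqrt\varepsilon). \tag{12}$$

*Step 6: Summation.* Multiply (8) by $w^v$, sum over $v$, and use (7), (9) and (12). The expected loss is at most
$$\log(\chi qL)+\log(42e)+6+2\sqrt2+6\sqrt{2\varepsilon}+48e\,\varepsilon .$$
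Since $6\sqrt{2\varepsilon}\le1+18\varepsilon$, this is at most $\log(\chi qL)+15+150\varepsilon$. For the variant without calibration, replace (7) by the bound at the end of Step 2. ∎

### Proof of Theorem 5

Let $s^v_b=s=(1-\eta)/V$, with no minimum requirements, so that $\chi=1$. Put $k=\min\{V,\frac12\log(1/\eta)\}$ and
$$u^v(x)=V\min_bx_b+k\,x_v .$$
Giving base station $v$ to slice $v$ shows that $U^{\rm so}\ge\log k$.

Take a sequential allocation that honors the guarantees. Replace the guaranteed shares by the allocations one slice at a time, in the given order. Let $M$ be the largest free capacity over the base stations. Initially $M=\eta$.

When slice $v$ is served, $f^v_v\le s+M$. Honoring its guarantee requires $u^v(f^v)\ge(V+k)s$, so $\min_bf^v_b\ge s-kM/V$. The slice thus frees at most $kM/V$ of any base station, and $M$ grows by a factor of at most $1+k/V$. Hence $M\le\eta e^k\le e^{-k}$ throughout, and
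$$\frac1V\sum_vu^v(f^v)\le\sum_vf^v_1+k\Big(\frac1V+e^{-k}\Big)\le3 .$$
By the arithmetic–geometric mean inequality, $U(f)\le\log3$. The loss factor is at least $k/3$. ∎

## References

[1] J. Zheng, G. de Veciana, and A. Banchs, "Constrained network slicing games: Achieving service guarantees and network efficiency," arXiv:2001.01402, 2020.

[2] P. Caballero, A. Banchs, G. de Veciana, and X. Costa-Pérez, "Network slicing games: Enabling customization in multi-tenant networks," in *Proc. IEEE INFOCOM*, 2017.

[3] S. Brânzei, V. Gkatzelis, and R. Mehta, "Nash social welfare approximation for strategic agents," in *Proc. ACM EC*, 2017.

[4] "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[5] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division: Allocating divisible items without payments," in *Proc. ACM EC*, 2013.

[6] R. Abebe, R. Cole, V. Gkatzelis, and J. D. Hartline, "A truthful cardinal mechanism for one-sided matching," in *Proc. ACM-SIAM SODA*, 2020.

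[7] L. Hurwicz, "On informationally decentralized systems," in *Decision and Organization*. North-Holland, 1972.

[8] S. Barberà and M. O. Jackson, "Strategy-proof exchange," *Econometrica*, vol. 63, 1995.

[9] J. M. Córdoba and P. J. Hammond, "Asymptotically strategy-proof Walrasian exchange," *Mathematical Social Sciences*, vol. 36, 1998.

[10] A. Kovalenkov, "Simple strategy-proof approximately Walrasian mechanisms," *Journal of Economic Theory*, vol. 103, 2002.

[11] L. Blumrosen and S. Dobzinski, "Reallocation mechanisms," in *Proc. ACM EC*, 2014.

[12] A. Othman, D. M. Pennock, D. M. Reeves, and T. Sandholm, "A practical liquidity-sensitive automated market maker," *ACM Trans. Economics and Computation*, vol. 1, 2013.

[13] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, 1997.

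[14] N. R. Devanur and T. P. Hayes, "The adwords problem: Online keyword matching with budgeted bidders under random permutations," in *Proc. ACM EC*, 2009.

[15] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright, "Competitive auctions," *Games and Economic Behavior*, vol. 55, 2006.

[16] J. Garg, Y. Tao, and L. A. Végh, "Approximating competitive equilibrium by Nash welfare," arXiv:2402.09994, 2024.

[17] A. B. Atkinson, "On the measurement of inequality," *Journal of Economic Theory*, vol. 2, 1970.

[18] K. J. Arrow and G. Debreu, "Existence of an equilibrium for a competitive economy," *Econometrica*, vol. 22, 1954.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
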